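# What a hidden code is worth in the multiclass-to-binary reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

An output-code ensemble predicts one of $N$ classes from the votes of $M$ separately trained binary classifiers. Shi, Hsu and Bishop proposed keeping the code secret, like a cryptographic key. We ask what this secrecy is worth when every binary classifier is Bayes optimal, so that the reduction is the only thing left to attack. We show that a hidden code needs $\Theta(\varepsilon^{-1}\log N)$ votes to come within $\varepsilon$ of the Bayes classifier, provided $\log N\ge\log^4(1/\varepsilon)$. A public code needs $\varepsilon^{-2}\log N$ votes, up to a factor $O(\log(1/\varepsilon))$. Earlier techniques give roughly $\varepsilon^{-2}$ and $\varepsilon^{-3}$. Our lower bounds hold even if each classifier reports an exact real score, so in the hidden case a vote is worth a constant fraction of a real number. The construction determines the probability of a likely class by measuring sets that do not contain it.

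## 1 Introduction

An ensemble can be wrong at a point where none of its members is wrong. In the output-code method [DB95], each member learns to separate one set of classes from the rest, and a decoder turns the votes into a label. Suppose three classes have conditional probabilities $0.4$, $0.3$ and $0.3$. For any split, the optimal vote goes to the side holding at least two of the three. The votes therefore do not reveal which class is best. This inconsistency is well known, and it can be repaired by giving the classes weights [LB05, BLR09]. A short weighted code still loses some information, and an adversary can look for the inputs where the loss is greatest.

Shi, Hsu and Bishop [SHB19] draw the code at random and hide it. Their aim is to make bad inputs hard to find even when they exist, and their analysis rests on an assumption about how attacks transfer between trained classifiers. Their construction raises a question about the reduction itself: *if the members are perfect, how many does a hidden code need, and how many more are needed once the code is published?*

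Long codes settle the matter without secrecy. Comparing all pairs of classes gives zero regret with $\binom N2$ classifiers. Tournaments need only $N-1$, but train later classifiers on the outputs of earlier ones [BLR09]. The weighted codes of Langford and Beygelzimer [LB05] train their members separately, and turn average binary regret $\beta$ into multiclass regret $O(\sqrt\beta)$. We are interested in codes much shorter than $N$.

Short codes are known when the members report real numbers [HKLZ09, MHW+19], since the code is then a linear sketch of the vector of class probabilities. The Count-Min sketch estimates every coordinate of a fixed vector to within $\varepsilon$ from $O(\varepsilon^{-1}\log N)$ random measurements [CM05]. With $O(\varepsilon^{-2}\log N)$ measurements, one sketch works for all vectors [NNW12]. To read a real measurement from votes, one trains a classifier for each of $1/\varepsilon$ thresholds [LZ05]. Up to logarithms, this gives $\varepsilon^{-2}$ votes for a hidden code and $\varepsilon^{-3}$ for a public one. These are the best bounds for large $N$ that we can assemble from published work.

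Similar losses appear in one-bit compressed sensing. Nakos [Nak16] locates heavy coordinates from signs, but obtaining accuracy $\varepsilon$ from his Euclidean guarantee takes at least order $\varepsilon^{-2}$ measurements. For standard random designs, the uniform Euclidean error rate $M^{-1/3}$ on approximately sparse signals is nearly tight [CMY26].

We show that the extra factor $1/\varepsilon$ is unnecessary.

| Number of classifiers | Hidden code | Public code |
|---|---|---|
| Earlier techniques, votes | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-3})$ |
| This paper, votes | $O\big(\varepsilon^{-1}(\log N+\log^4\frac1\varepsilon)\big)$ | $O(\varepsilon^{-2}\log N)$ |
| Lower bound for $N\ge\varepsilon^{-3}$, even with real scores | $\Omega(\varepsilon^{-1}\log N)$ | $\Omega\big(\varepsilon^{-2}\log N/\log\frac1\varepsilon\big)$ |

The main result is the matching pair of bounds for hidden codes. Both constructions also tolerate imperfect members. Comparing the two columns gives a separation between the existence of a bad input and the ability to find one with queries, without any security assumption.

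## 2 Preliminaries

Let $[N]$ be the set of classes and let $\Delta$ be the set of probability vectors on it. A learning problem assigns to each input $x$ a *posterior* $p(x)\in\Delta$, the distribution of the label given $x$. We write $p(S)=\sum_{i\in S}p_i$. The *regret* of predicting $y$ at posterior $p$ is $\max_i p_i-p_y$. Its average over inputs is the excess error over the Bayes classifier. Throughout, $0<\varepsilon\le1/64$, and $\log$ has base 2.

### 2.1 Weighted binary classifiers

**Definition 1 (Code).** A *code* of length $M$ is a matrix $Z\in[-1,1]^{N\times M}$ with columns $z^1,\dots,z^M$. Classifier $f_j$ is trained on the problem in which an example of class $y$ has label $\operatorname{sign}(z^j_y)$ and weight $|z^j_y|$. The *votes* at $x$ are $C(x)=(f_1(x),\dots,f_M(x))\in\{\pm1\}^M$. A *decoder* is a possibly randomized map from the code and the votes to a class.

The codes of [SHB19] have entries $\pm1$, and those of [ASS00] also allow $0$. At posterior $p$, the vote $C_j$ has weighted error
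$$\tfrac12\Big(\sum_y p_y|z^j_y|-C_j\langle z^j,p\rangle\Big).$$
This is minimized by the *ideal vote* $\operatorname{sign}\langle z^j,p\rangle$, where $\operatorname{sign}(0)=1$. The total excess error of the $M$ votes over the ideal ones is
$$\operatorname{Loss}_C(p)=\sum_{j=1}^M\max\{0,\,-C_j\langle z^j,p\rangle\}.$$

All our columns are *tests*. The test $(S,\tau)$, for $S\subseteq[N]$ and $\tau\in[0,1]$, is the column $\mathbf 1_S-\tau\mathbf 1$. Its ideal vote says whether $p(S)\ge\tau$.

### 2.2 Threat model

The adversary knows the learning problem and picks an input, hoping to cause large regret. We let it reach any posterior, as it can in the problem with input space $\Delta$ and $p(x)=x$.

**Definition 2 (Hidden and public length).** Assume the votes are ideal.

- $M_{\rm hid}(N,\varepsilon)$ is the least $M$ for which some *distribution* over codes of length $M$ and decoders has expected regret at most $\varepsilon$ at every fixed $p\in\Delta$.
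- $M_{\rm pub}(N,\varepsilon)$ is the least $M$ for which some *single* code of length $M$ and decoder has expected regret at most $\varepsilon$ at every $p\in\Delta$.

In the first case the adversary chooses $p$ without seeing the code, and in the second it sees the code first. In sketching these are called the for-each and for-all guarantees. Corollary 2 treats an adversary with query access.

### 2.3 Decoding and certificates

**Construction 1 (Decoder).** Given votes $C$, compute for each class
$$\hat p_y=\max_{q\in\Delta}\ \big(q_y-6\operatorname{Loss}_C(q)\big),$$
and output the first class with the largest $\hat p_y$.

Each $\hat p_y$ is the value of a linear program. For a $\pm1$ code, $\operatorname{Loss}_C(e_y)$ is the Hamming distance from $C$ to the codeword of $y$. Restricting $q$ to the vertices of $\Delta$ would thus give the usual Hamming decoder.

To analyze the decoder we measure how firmly the code separates two posteriors:
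$$\operatorname{sep}(p,q)=\sum_{j:\ \langle z^j,p\rangle\langle z^j,q\rangle<0}\min\{|\langle z^j,p\rangle|,\ |\langle z^j,q\rangle|\}.$$

**Definition 3 (Certificate).** A code *certifies* $p$ if
$$q_i\le p_i+\varepsilon+6\operatorname{sep}(p,q)\qquad\text{for all }q\in\Delta,\ i\in[N].\tag{1}$$

Lemma 6 shows that if the code certifies $p$, then for every vote vector $C$,
$$\|\hat p-p\|_\infty\le\varepsilon+6\operatorname{Loss}_C(p),\qquad \text{regret}\le\varepsilon+12\operatorname{Loss}_C(p).\tag{2}$$

### 2.4 Main construction

The difficulty with thresholding a Count-Min sketch is its range. Most of its $1/\varepsilon$ buckets have mass $O(\varepsilon)$. A bucket containing a likely class can have any mass in $[0,1]$, and we do not know in advance which bucket that will be.

We avoid reading that bucket. Place the classes at random leaves of a tree. The mass of a leaf is one minus the masses of the siblings along its path. A sibling at a level with $b$ nodes typically has mass $O(1/b)$, however likely the class at the leaf is. Each node at that level therefore needs only about $1/(b\varepsilon)$ thresholds, and the whole level needs about $1/\varepsilon$. Trees of buckets are a standard way to *locate* heavy coordinates [CM05, Nak16]. Here they serve to keep the measured quantities small.

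A *ladder* on $S$ with step $\eta$ and height $H$ consists of the tests $(S,\tau)$ for all positive multiples $\tau$ of $\eta$ with $\tau\le\min\{H,1\}$. Fix the depth
$$L=\lceil\log_4(32/\varepsilon)\rceil.$$

**Construction 2 (Tree).** Take digit functions $g_1,\dots,g_L:[N]\to[4]$ and positive weights $w_1,\dots,w_L$ with sum at most $1$.

- At level $\ell$, partition the classes into $4^\ell$ possibly empty *nodes* according to $(g_1,\dots,g_\ell)$. Level $0$ has the single node $[N]$.
- Give each node at level $\ell\ge1$ its own ladder, with step $\eta_\ell=\varepsilon w_\ell/6$ and height $H_\ell=64\cdot4^{-\ell}/w_\ell$.

The number of tests at level $\ell$ is at most
$$4^\ell H_\ell/\eta_\ell=384/(\varepsilon w_\ell^2).\tag{3}$$

A few trees suffice for the $O(1/\varepsilon)$ likely classes. The other classes need only be ruled out, which is cheaper.

**Construction 3 (Hidden code).** Given $\delta\in(0,1)$, make the following choices independently.

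- Take $T=\lceil\log(16/(\varepsilon\delta))\rceil$ trees with uniformly random digit functions and weights $w_\ell=1/L$.
- For each *scale* $\tau\in\{\varepsilon/2,\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1]$, repeat the following $n=\lceil\log(4LN/\delta)\rceil$ times. Assign the classes independently and uniformly to $\lceil8/\tau\rceil$ buckets, and add the test $(S,\tau)$ for each bucket $S$.

A public code needs many more trees, since no pair of classes may share a leaf too often. Its upper levels need less variety than its leaves, so the trees can share them.

**Construction 4 (Public code).** Let $R=2^L\lceil\ln(LN^2)\rceil$ and $w_\ell=\frac14(\frac34)^{L-\ell}$.

- For each $r\in[R]$ and each binary string $b$ of length $1,\dots,L$, draw an independent uniform function $g_{r,b}:[N]\to[4]$.
- For each $(r,b)\in[R]\times\{0,1\}^L$, take the tree whose $\ell$th digit function is $g_{r,b_1\dots b_\ell}$.
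- Trees with the same $(r,b_1,\dots,b_\ell)$ have the same partition at level $\ell$. Include the ladders of that partition only once.

## 3 Security results

**Theorem 1 (Hidden codes).** *Construction 3 has length*
$$O\Big(\frac1\varepsilon\Big(\log N+\log^3\frac1\varepsilon\cdot\log\frac1{\varepsilon\delta}\Big)\Big).$$
*For each $p\in\Delta$, with probability at least $1-\delta$ it certifies $p$, and so satisfies (2) for all vote vectors. In particular,*
$$M_{\rm hid}(N,\varepsilon)=O\big(\varepsilon^{-1}(\log N+\log^4(1/\varepsilon))\big).$$

Because (2) holds for all vote vectors, the errors of the members may depend on the code and on each other. If their expected binary regret averages at most $\beta$, the ensemble has expected regret at most $\varepsilon+\delta+12M\beta$. Taking $\varepsilon=\delta\approx\sqrt\beta$ recovers the $\sqrt\beta$ rate of [LB05] up to logarithms, with only $\tilde O(\beta^{-1/2})$ members. The estimates $\hat p$ also allow the ensemble to abstain at any chosen confidence level.

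Counting transcripts, as in [DFH+15], extends the theorem to black-box attacks.

**Corollary 2 (Queries).** *Let $N\ge1/\varepsilon$. There is a random code of length*
$$O\big(\varepsilon^{-1}\log^3(1/\varepsilon)\,((Q+1)\log N+\log(1/\delta))\big)$$
*with the following property. If an adversary makes $Q$ adaptive label queries to the ensemble and then chooses $x$, then with probability at least $1-\delta$, (2) holds at $p(x)$.*

**Theorem 3 (Public codes).** *Let $N\ge1/\varepsilon$. Construction 4 has length $O(\varepsilon^{-2}\log N)$. With probability at least $1/2$ it certifies every $p\in\Delta$. In particular, $M_{\rm pub}(N,\varepsilon)=O(\varepsilon^{-2}\log N)$.*

The proofs are in Appendix A and go as follows. One tree gives (1) for class $i$ if the siblings on its path stay below the heights of their ladders and little other mass shares its leaf (Lemma 7). By Markov's inequality, this happens half the time in any family of trees where each pair of classes rarely shares a node (Lemma 8). Theorem 1 applies this to fresh random trees. For Theorem 3, Lemma 9 shows that the trees of Construction 4 form such a family. That condition does not involve $p$, so it covers all posteriors at once.

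## 4 Attack results

Both attacks work even if the decoder is given the exact scores $Z^\top p\in\mathbb R^M$, which determine the ideal votes.

**Theorem 4 (Attack without the code).** *Let $N\ge\varepsilon^{-3}$. There is a distribution on $\Delta$, depending only on $N$ and $\varepsilon$, under which every code of length $M<\log N/(256\varepsilon)$ has expected regret greater than $\varepsilon$ with every decoder.*

Theorems 1 and 4 give
$$M_{\rm hid}(N,\varepsilon)=\Theta\Big(\frac{\log N}{\varepsilon}\Big)\qquad\text{whenever }\log N\ge\log^4(1/\varepsilon).$$

Lower bounds for sparse recovery and heavy hitters [DIPW10, JST11] use the fact that the decoder must name about $1/\varepsilon$ coordinates. Our decoder names only one. As in [DIPW10], we superpose sparse vectors at geometrically decreasing scales. The sum is self-similar, which implies that each real score carries at most one bit about the top layer (Lemma 10). We then add two such sums whose top layers share one class, as in simultaneous-message arguments for set disjointness [BJKS02]. The shared class is the most likely one, but neither summand singles it out.

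**Theorem 5 (Attack with the code).** *There is an absolute constant $c>0$ such that the following holds for $N\ge\varepsilon^{-3}$. Given any code with*
$$M+1<\frac{c\log N}{\varepsilon^2\log(1/\varepsilon)},$$
*one can compute, by solving $N$ linear programs, two posteriors with equal scores such that every decoder has expected regret greater than $\varepsilon$ at one of them.*

This adapts the kernel argument for deterministic sketches (see [NNW12]) to the task of naming the best class, and then applies Alon's rank bound [Alo09].

Now take the problem $p(x)=x$ with ideal members, small $\varepsilon$ and $N\ge\varepsilon^{-3}$. Set $Q=\lfloor\varepsilon^{-1}/\log^5(1/\varepsilon)\rfloor$ and $\delta=1/N$ in Corollary 2. The resulting code is short enough for Theorem 5 to apply. So *every* draw of the code has an input with regret above $\varepsilon$, and anyone holding the code can compute one. An adversary with $Q$ queries finds such an input with probability at most $1/N$, whatever its running time.

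## 5 Discussion

With many classes, $M$ perfect binary classifiers give regret about $1/M$ if the code is hidden and about $1/\sqrt M$ if it is public. Secrecy thus has a value that does not depend on whether attacks transfer between trained models. Our results concern the error added by the reduction. An attack that fools the members themselves appears in (2) as the term $\operatorname{Loss}_C(p)$, and we do not bound that term for any particular learner.

Three gaps remain. The additive $\log^4(1/\varepsilon)$ in Theorem 1 dominates when $N$ is only polynomial in $1/\varepsilon$. The public bounds differ by a factor $\log(1/\varepsilon)$, as do the corresponding bounds for incoherent matrices [Alo09, NNW12]. Finally, we do not claim that the dependence on $Q$ in Corollary 2 is optimal. We have not optimized constants or run experiments.

## A Proofs

### A.1 The constructions

**Lemma 6.** *If the code certifies $p$, then (2) holds for every $C\in\{\pm1\}^M$.*

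*Proof.* Let $B=\operatorname{Loss}_C(p)$. If $\langle z^j,p\rangle$ and $\langle z^j,q\rangle$ have opposite signs, then $C_j$ disagrees with one of them. Hence $\operatorname{sep}(p,q)\le B+\operatorname{Loss}_C(q)$. By (1), every $q$ satisfies
$$q_i-6\operatorname{Loss}_C(q)\le p_i+\varepsilon+6B.$$
Together with the choice $q=p$, this gives
$$p_i-6B\le\hat p_i\le p_i+\varepsilon+6B.$$
If $y$ is the output, then for every $i$ we have $p_i-6B\le\hat p_i\le\hat p_y\le p_y+\varepsilon+6B$. ∎

Fix a posterior $p$ and a class $i$. In a given tree, let $S_\ell(i)$ be the node at level $\ell$ that contains $i$, and let $m_\ell=p(S_\ell(i)\setminus\{i\})$. Call the tree *clear* for $(p,i)$ if
$$m_{\ell-1}\le H_\ell\ \text{ for }\ell=1,\dots,L,\qquad\text{and}\qquad m_L\le\varepsilon/2.$$

**Lemma 7.** *If the code contains a tree that is clear for $(p,i)$, then $q_i\le p_i+\varepsilon+2\operatorname{sep}(p,q)$ for all $q\in\Delta$.*

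*Proof.* First consider a ladder on a set $S$ with step $\eta$ and height $H\ge p(S)$. Let $\operatorname{sep}_S$ be its contribution to $\operatorname{sep}(p,q)$. We claim that
$$p(S)-q(S)\le\eta+2\operatorname{sep}_S.\tag{4}$$
Let $d=p(S)-q(S)$. We may assume $d>\eta$. Some multiple $\tau$ of $\eta$ lies within $\eta/2$ of the midpoint of $[q(S),p(S)]$. Both $p(S)-\tau$ and $\tau-q(S)$ are then at least $(d-\eta)/2>0$. In particular $0<\tau<p(S)\le\min\{H,1\}$, so the test $(S,\tau)$ is in the ladder. It contributes at least $(d-\eta)/2$, which proves (4).

For each $\ell\in[L]$, take the three children of $S_{\ell-1}(i)$ other than $S_\ell(i)$. Let $\mathcal S$ be the collection of these $3L$ nodes. They partition $[N]\setminus S_L(i)$. Those at level $\ell$ have mass at most $m_{\ell-1}\le H_\ell$, so (4) applies to each. Their ladders occupy different columns. Therefore
$$\begin{aligned}
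q_i&\le1-\sum_{S\in\mathcal S}q(S)
=p_i+m_L+\sum_{S\in\mathcal S}\big(p(S)-q(S)\big)\\
&\le p_i+\frac\varepsilon2+3\sum_{\ell=1}^L\eta_\ell+2\operatorname{sep}(p,q).
\end{aligned}$$
Finally, $3\sum_\ell\eta_\ell=\frac\varepsilon2\sum_\ell w_\ell\le\frac\varepsilon2$. ∎

**Lemma 8.** *Suppose a random tree satisfies*
$$\Pr[j\in S_\ell(i)]\le4\cdot4^{-\ell}\qquad\text{for all }i\ne j,\ 0\le\ell\le L.\tag{5}$$
*Then for every $(p,i)$ it is clear with probability at least $1/2$.*

*Proof.* By (5), $\mathbb E\,m_\ell\le4\cdot4^{-\ell}$. By Markov's inequality and $4^{-L}\le\varepsilon/32$, the tree fails to be clear with probability at most
$$\sum_{\ell=1}^L\frac{16\cdot4^{-\ell}}{H_\ell}+\frac{4\cdot4^{-L}}{\varepsilon/2}\le\sum_{\ell=1}^L\frac{w_\ell}4+\frac14\le\frac12.\qquad∎$$

**Proof of Theorem 1.** By (3), the trees use at most $384TL^3/\varepsilon$ tests. The buckets use at most $n\sum_\tau9/\tau\le36n/\varepsilon$. This gives the stated length. Now fix $p$.

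*Classes with $p_i>\varepsilon/8$.* There are fewer than $8/\varepsilon$ of these. A uniformly random tree satisfies (5). By Lemma 8, all these classes have a clear tree except with probability $(8/\varepsilon)2^{-T}\le\delta/2$. Lemma 7 then gives (1) for them.

*Classes with $p_i\le\varepsilon/8$.* Fix such a class and a scale $\tau$, so that $p_i\le\tau/4$. In one repetition, the other classes in the bucket $S$ of $i$ have expected mass at most $\tau/8$. Hence $p(S)\le\tau/2$ with probability at least $1/2$. There are at most $\log(4/\varepsilon)\le2L$ scales. So, except with probability $2LN2^{-n}\le\delta/2$, every such class has, at every scale $\tau$, a bucket of mass at most $\tau/2$.

Assume this event, and let $q\in\Delta$. If $q_i\le\varepsilon$, then (1) is immediate. Otherwise let $\tau$ be the largest scale with $\tau\le2q_i/3$. It exists, and it satisfies $\tau>q_i/3$. For the bucket $S\ni i$ found above,
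$$\tau-p(S)\ge\tau/2\ge q_i/6,\qquad q(S)-\tau\ge q_i/3.$$
Thus $\operatorname{sep}(p,q)\ge q_i/6$, and (1) holds.

The code therefore certifies $p$ with probability at least $1-\delta$, and Lemma 6 gives (2). For the bound on $M_{\rm hid}$, run the construction with accuracy $\varepsilon/2$ and $\delta=\varepsilon/2$, and use that regret never exceeds $1$. ∎

**Proof of Corollary 2.** Apply Theorem 1 with failure probability $\delta/(N+1)^Q$. Fix the adversary's coins, which are independent of the code. Its final input is a function of $Q$ answers, each a class or an abstention. That input therefore belongs to a list of at most $(N+1)^Q$ points that does not depend on the code. With probability at least $1-\delta$, the code certifies the posteriors of all of them. ∎

The trees of Construction 4 are dependent, so we control their collisions with a branching process.

**Lemma 9.** *With probability at least $1/2$ over Construction 4, a tree chosen uniformly from the resulting family satisfies (5).*

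*Proof.* Fix $i\ne j$. There are $R2^\ell$ partitions at level $\ell$, indexed by $(r,b_1,\dots,b_\ell)$. Let $X_\ell$ count those in which $i$ and $j$ share a node. Then $X_0=R$. Given the first $\ell$ levels, $X_{\ell+1}$ is binomial with $2X_\ell$ trials and success probability $1/4$.

For $0\le\theta<2$, comparing power series gives $e^\theta-1\le\theta/(1-\theta/2)$. Hence
$$\mathbb E\,e^{\theta X_{\ell+1}}=\mathbb E\Big(1+\frac{e^\theta-1}4\Big)^{2X_\ell}\le\mathbb E\exp\Big(\frac\theta{2-\theta}X_\ell\Big).$$
The map $\theta\mapsto\theta/(2-\theta)$ sends $1/(1+2^t)$ to $1/(1+2^{t+1})$. Starting from $\theta=1/2$ and iterating $\ell$ times, we get
$$\mathbb E\,e^{X_\ell/2}\le e^{R/(1+2^\ell)}\le e^{R2^{-\ell}}.$$
By Markov's inequality,
$$\Pr[X_\ell>4R2^{-\ell}]\le e^{-R2^{-\ell}}\le\frac1{LN^2}.$$
Take a union bound over the $\binom N2$ pairs and the levels $1,\dots,L$. With probability at least $1/2$, every collision frequency $X_\ell/(R2^\ell)$ is at most $4\cdot4^{-\ell}$. The case $\ell=0$ of (5) is trivial. ∎

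**Proof of Theorem 3.** The weights sum to less than $1$. On the event of Lemma 9, Lemma 8 shows that every pair $(p,i)$ has a clear tree in the family. By Lemma 7 the code certifies every $p$. By (3), its length is at most
$$\sum_{\ell=1}^LR2^\ell\cdot\frac{384\cdot16}\varepsilon\Big(\frac{16}9\Big)^{L-\ell}
=\frac{6144\,R2^L}\varepsilon\sum_{\ell=1}^L\Big(\frac89\Big)^{L-\ell}
=O\Big(\frac{4^L\log(LN)}\varepsilon\Big).$$
Since $4^L\le128/\varepsilon$ and $N\ge1/\varepsilon$, this is $O(\varepsilon^{-2}\log N)$. ∎

### A.2 The attacks

We write $I$ for mutual information and $h$ for differential entropy, both in bits.

**Lemma 10.** *Let $W_0,W_1,\dots$ be i.i.d. vectors in an $m$-dimensional Euclidean space, with bounded support and bounded density. Let $W=\sum_{s\ge0}2^{-s}W_s$. Then $I(W_0;W)=m$.*

*Proof.* Write $W=W_0+W'/2$, where $W'$ is independent of $W_0$ and has the law of $W$. This law has bounded support and bounded density, so $h(W)$ is finite. Therefore
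$$I(W_0;W)=h(W)-h(W'/2)=m.\qquad∎$$

**Proof of Theorem 4.** Let $k=\lfloor1/(32\varepsilon)\rfloor$ and $\gamma=1/(32k)$. Then $k\ge1/(64\varepsilon)$ and $N\ge(32k)^3$.

*The distribution.* For each layer $s\ge0$, draw classes $Y_{s,1},\dots,Y_{s,k}$ uniformly from $[N]$ and a vector $U_s$ uniformly from $\Delta$, all independently. Put
$$V_s=\frac{1-\gamma}k\sum_{t=1}^ke_{Y_{s,t}}+\gamma U_s\in\Delta,\qquad G=\sum_{s\ge0}2^{-s}V_s.$$
Let $Y=Y_{0,1}$. Construct $G'$ in the same way, reusing $Y$ as its first draw and making all other draws afresh. The adversary plays $p=(G+G')/4\in\Delta$.

*The class $Y$ is best by a margin.* Let $J=\lceil\log(32k)\rceil$, so that $J^2\le36k$. The layers $s<J$ of $G$ and $G'$ contain $2Jk-1$ independent class draws. These are distinct except with probability at most
$$2J^2k^2/N\le72/32^3<0.01.$$
The layers $s\ge J$ contribute total mass $2^{-J}\le\gamma$ to $p$. The uniform vectors contribute total mass $\gamma$. So when the draws are distinct,
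$$p_Y\ge\frac{1-\gamma}{2k}\ge\frac{15}{32k},\qquad p_i\le\frac1{4k}+2\gamma=\frac{10}{32k}\quad(i\ne Y).$$
Any output $\hat Y$ therefore has
$$\mathbb E[\text{regret}]\ge\frac{0.99-\Pr[\hat Y=Y]}{8k}.\tag{6}$$

*The scores say little about $Y$.* Fix a code $Z$. Let $u=\mathbf 1/N$, and let
$$E=\Big\{Z^\top v:\sum_iv_i=0\Big\},\qquad m=\dim E\le M.$$
Put $W_s=Z^\top(V_s-u)\in E$. If $m\ge1$, then $Z^\top(U_s-u)$ has a bounded density on $E$, because it is a surjective linear image of the uniform distribution on a full-dimensional polytope in $\{v:\sum_iv_i=0\}$. So $W_s$ has a bounded density too, and Lemma 10 applies with $W=Z^\top G-2Z^\top u$. By data processing,
$$I(Y_{0,1},\dots,Y_{0,k};\,Z^\top G)\le I(W_0;W)\le M.$$
If $m=0$, the scores are constant and the same bound holds.

The $k$ draws are independent and enter $G$ symmetrically. By Lemma 11(a), $I(Y;Z^\top G)\le M/k$. The same holds for $G'$, which is independent of $G$ given $Y$. By data processing and Lemma 11(b),
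$$I(Y;Z^\top p)\le I(Y;Z^\top G,Z^\top G')\le2M/k.$$

*Conclusion.* Suppose the expected regret is at most $\varepsilon\le1/(32k)$. Then (6) gives $\Pr[\hat Y=Y]\ge0.74$. By Lemma 11(c) and $\log N\ge18$,
$$2M/k\ge0.74\log N-1\ge\tfrac12\log N.$$
Hence $M\ge\frac k4\log N\ge\log N/(256\varepsilon)$. The distribution of $p$ does not depend on the code, so averaging gives the same bound for random codes. ∎

**Proof of Theorem 5.** Let
$$K=\Big\{v\in\mathbb R^N:Z^\top v=0,\ \sum_iv_i=0\Big\}.$$
Its orthogonal complement has dimension at most $M+1$. By linear programming duality, for each $i$,
$$\max\{v_i:v\in K,\ \|v\|_1\le1\}=\min\{\|e_i-b\|_\infty:b\in K^\perp\}.\tag{7}$$
Suppose all $N$ values are at most $8\varepsilon$. The minimizers are then the rows of a matrix of rank at most $M+1$. Its diagonal entries are at least $7/8$, and its other entries are at most $8\varepsilon$ in absolute value. For a small enough constant $c$, this contradicts Lemma 12.

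Solving the programs (7) and rescaling therefore yields $v\in K$ and a class $i$ with $\|v\|_1=1/2$ and $\alpha:=v_i>4\varepsilon$. The positive and negative parts $v^+$ and $v^-$ each have mass $1/4$, so $\alpha\le1/4$. Choose $j$ with $v_j<0$, and set
$$a=\Big(\frac38-\frac\alpha4\Big)e_i+\Big(\frac38+\frac\alpha4\Big)e_j,\qquad p=a+v^+,\qquad p'=a+v^-.$$
Both $p$ and $p'$ lie in $\Delta$. They have equal scores because $p-p'=v\in K$.

In both posteriors, classes $i$ and $j$ have mass at least $5/16$, and every other class has mass at most $1/4$. Also $p_i-p_j=\alpha/2$ and $p'_j-p'_i\ge\alpha/2$. So every output other than $i$ has regret at least $\alpha/2$ at $p$, and every output other than $j$ has regret at least $\alpha/2$ at $p'$. The output has the same distribution in both cases. The two expected regrets thus sum to at least $\alpha/2>2\varepsilon$. ∎

## B Information and rank inequalities

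**Lemma 11** (standard consequences of the chain rule, and Fano's inequality; see [CT06]).

*(a) If $Y_1,\dots,Y_k$ are independent, then $\sum_tI(Y_t;O)\le I(Y_1,\dots,Y_k;O)$.*

*(b) If $O$ and $O'$ are independent given $Y$, then $I(Y;O,O')\le I(Y;O)+I(Y;O')$.*

*(c) If $Y$ is uniform on $[N]$ and $\hat Y$ is computed from $O$ and independent randomness, then $\Pr[\hat Y=Y]\le(I(Y;O)+1)/\log N$.*

**Lemma 12** (Alon [Alo09]). *There is an absolute constant $c_0>0$ with the following property. Let $1/(2\sqrt N)\le\xi<1/4$. If a real $N\times N$ matrix has diagonal entries of absolute value at least $1/2$ and off-diagonal entries of absolute value at most $\xi$, then its rank is at least*
$$\frac{c_0\log N}{\xi^2\log(1/\xi)}.$$
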